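# Measuring the Luck in Counterfactually Optimal Action Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinician who is told that a few different treatment decisions would have led to a better outcome may conclude that they made a mistake. However, a method that searches for such decisions knows the noise of the episode, so it can find improvements even when every decision was optimal. In this paper, we determine how large these improvements can be. We consider Lipschitz-continuous bijective structural causal models with horizon $T$, where $k$ actions may be changed in hindsight. We show that, under regularity conditions, the answer is governed by the mean $\lambda$ of the logarithm of the noise-dependent Lipschitz constant. For an optimal policy, the expected improvement is at most of order $k\log(T/k)$ if $\lambda<0$, $k^{3/4}T^{1/4}\sqrt{\log(T/k)}$ if $\lambda=0$, and $\sqrt{kT\log(T/k)}$ if $\lambda>0$. These rates are cases of one bound, which holds uniformly through the transition. Then, we give a one-dimensional family of models that attains the bound up to a constant factor. In that family, the worst policy admits a far smaller improvement than the best one.

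## 1 Introduction

Suppose a physician makes the best possible decision at every step of a treatment. Would an algorithm that reviews the case afterwards still find something to correct? How large would the correction look?

These questions concern a line of work that uses structural causal models (SCMs) to analyze past episodes of a decision making process [1–3]. Such methods infer the noise that acted on an episode and replay the episode under other actions. The work closest to ours is by Tsirtsis and Gomez-Rodriguez [1], who consider continuous states and Lipschitz-continuous bijective SCMs. They show that finding the best action sequence within $k$ changes of the observed one is NP-hard, and they develop an exact search method. On sepsis data, they find a median improvement of 5%. They read this as a sign that most treatments were nearly optimal, and they suggest that experts inspect the episodes with large improvements.

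However, an improvement can have two sources. The physician may have chosen badly, or some other sequence may happen to suit noise that nobody could have predicted. To interpret an improvement, one needs to know how large the second contribution can be. To our knowledge, this has not been studied. Appendix A discusses further related work and credits the tools we borrow.

**Our contributions.** Let $K_u$ be the Lipschitz constant of the transition mechanism under noise $u$, and let $\lambda=\mathbb E\log K_U$.

(i) For every policy, we bound the expected improvement by the policy's regret plus an explicit function of $k$, $T$ and $\lambda$ (Theorem 1). The function has three regimes. In the middle one, $|\lambda|\le\sqrt{k/T}$, it grows with the fourth root of the horizon.

(ii) We show that the bound is tight, including its logarithmic factors, uniformly over bounded ranges of $\lambda$ (Theorem 2). This holds already for one-dimensional location-scale models with Gaussian noise and two actions.

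(iii) We show that, in these models, the unique optimal policy admits a larger improvement than the worst policy, by a factor that diverges with $T/k$ (Proposition 3).

## 2 Regular causal models of sequential decision making

We adopt the model of [1]. At each time $t\in\{0,\dots,T-1\}$, there is a state $S_t\in\mathbb R^D$ and an action $A_t$ from a set $\mathcal A$ of size $N$. Starting from a fixed $S_0=s_0$, the states follow
$$S_{t+1}=g(S_t,A_t,U_t),$$
where the $U_t$ are independent copies of a noise variable $U$. The outcome of an episode $\tau$ is $o(\tau)=\sum_tR(S_t,A_t)$. The policy may be randomized and depend on the history. We only require that $U_t$ be independent of $\mathcal F_t=\sigma(U_0,\dots,U_{t-1},A_0,\dots,A_t)$.

The SCM is *bijective* [4], so $u$ can be recovered from $s$, $a$ and $g(s,a,u)$. It is also *Lipschitz-continuous*: for each $u$, we are given a common Lipschitz constant $K_u>0$ of the maps $g(\cdot,a,u)$, $a\in\mathcal A$. We write
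$$K_t=K_{U_t},\qquad X_t=\log K_t,\qquad \lambda=\mathbb E X_t .$$
Further, $P_{s,a}$ is the law of $g(s,a,U)$, and $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$.

**Definition 1.** For $\kappa\ge2$, an SCM is *$\kappa$-regular* if there are numbers $B_u\ge1$ with $\|g(s,a,u)\|\le B_u/2$ for all $s,a,u$, and:

- (a) $N\le\kappa$, each $R(\cdot,a)$ is $\kappa$-Lipschitz, $\mathbb E e^{(K_U^2+B_U^2)/\kappa}\le\kappa$ and $\mathbb EK_U^{-1/\kappa}\le\kappa$;
- (b) $\mathrm{TV}(P_{s,a},P_{s',a'})\le1-1/\kappa$ and $\mathrm{TV}(P_{s,a},P_{s',a})\le\kappa\|s-s'\|$ for all $s,s',a,a'$;
- (c) $\mathbb E(\sqrt{K_U}-1)^2\ge1/\kappa$.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences.

**On the regularity conditions.** Condition (a) asks for light tails, (b) asks that the transition distributions overlap and vary continuously, and (c) excludes $K_U\equiv1$. For example, the experiments in [1] use a location-scale mechanism
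$$g(s,a,u)=h(s,a)+\phi(s,a)\odot u,\qquad K_u=L_h+L_\phi\|u\|_\infty ,$$
where $L_h$ and $L_\phi$ are Lipschitz constants of $h$ and $\phi$. Suppose that the reward is Lipschitz, the noise is a nondegenerate Gaussian, $h$ and $\phi$ are bounded, and the entries of $\phi$ are bounded away from zero. The transition densities then have a common positive lower bound on the unit ball. Together with Pinsker's inequality, this gives (b). Hence, the SCM is regular whenever $(L_h,L_\phi)\notin\{(0,0),(1,0)\}$.

## 3 Problem statement

Given an episode $\tau$, an action sequence $a'_0,\dots,a'_{T-1}$ defines a counterfactual episode $\tau'$ through $S'_0=s_0$ and $S'_{t+1}=g(S'_t,a'_t,U_t)$. For $1\le k\le T$, the method of [1] computes the *counterfactual improvement*
$$G_k=\max\big\{o(\tau')-o(\tau)\;:\;a'_t\ne A_t\text{ for at most }k\text{ times }t\big\}.$$
We measure it in units of reward rather than as a percentage, and we write $n=T/k$.

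To measure the decision maker's mistakes, we use the optimal value functions, which involve no hindsight:
$$V_T=0,\qquad W_t(s,a)=\mathbb E\,V_{t+1}(g(s,a,U)),\qquad V_t(s)=\max_a\{R(s,a)+W_t(s,a)\}.$$
Let $\gamma_t(s,a)=V_t(s)-R(s,a)-W_t(s,a)\ge0$. By telescoping, every episode, observed or counterfactual, satisfies
$$o(\tau)=V_0(s_0)-\sum_{t=0}^{T-1}\gamma_t(S_t,A_t)+\sum_{t=0}^{T-2}\big[V_{t+1}(S_{t+1})-W_t(S_t,A_t)\big].\tag{1}$$
This is the known decomposition of an outcome into skill and luck [5–7]. Let $\rho=\sum_t\gamma_t(S_t,A_t)$ for the observed episode. Its mean $\Delta=\mathbb E\rho=V_0(s_0)-\mathbb Eo(\tau)$ is the policy's *regret*. Under an optimal policy, $\rho=0$ almost surely.

Our goal is to determine how far $\mathbb EG_k$ can exceed $\Delta$. A union bound over the feasible changes, applied to the last sum in Eq. 1, gives an excess of order $\sqrt{kT\log(en)}$. As we will see, this is far from the truth when $\lambda\le0$.

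## 4 Bounding the improvement via the expansion of the episode

Define
$$q_\lambda(n)=\begin{cases}\sqrt n+\lambda n&\text{if }\lambda\ge0,\\[2pt] |\lambda|^{-1}\log\big(1+|\lambda|\sqrt n\big)&\text{if }\lambda<0.\end{cases}$$
Our first main result is the following. All proofs are in Appendix C.

**Theorem 1.** *For every $\kappa$-regular SCM, every policy and all $1\le k\le T$,*
$$\mathbb EG_k\le\Delta+C\,k\sqrt{q_\lambda(n)\log(en)}.$$

For $n\ge2$, the second term has the following orders.

| Regime | $q_\lambda(n)$ | Improvement due to luck |
|---|---|---|
| fixed $\lambda<0$ | $\log n$ | $k\log(T/k)$ |
| $\lvert\lambda\rvert\le\sqrt{k/T}$ | $\sqrt n$ | $k^{3/4}\,T^{1/4}\sqrt{\log(T/k)}$ |
| fixed $\lambda>0$ | $n$ | $\sqrt{kT\log(T/k)}$ |

Intuitively, each change has about $n$ steps in which to act. During those steps, the logarithm of the distance between the counterfactual and observed states is dominated by a random walk with drift $\lambda$, capped from above. Rewards differ appreciably only while this walk is near its cap. For a well-placed change, that happens about $q_\lambda(n)$ times. These steps produce a fluctuation of size $\sqrt{q_\lambda(n)}$, and selecting the best change contributes a factor $\sqrt{\log n}$.

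**Controlling all change sets at once.** The difficulty is that the changes are selected after seeing the same noise that drives the walk. We handle this with a statistic of the episode, its *expansion*
$$\Gamma_k=\max_{I_1,\dots,I_k}\ \sum_{i=1}^k\sum_{t\in I_i}X_t ,$$
where the $I_i$ are disjoint, possibly empty, intervals of $\{0,\dots,T-2\}$.

The largest of the Lipschitz constants that Lemma 1 of [1] gives for the value *with* hindsight is at least proportional to $e^{\Gamma_1}$. The value *without* hindsight is much smoother.

**Lemma 1.** *In a $\kappa$-regular SCM, every $V_t$ is $C$-Lipschitz.*

Using this lemma, we show that $\Gamma_k$ plays the role of a variance for the improvement.

**Proposition 1.** *For every $\kappa$-regular SCM, every policy and all $0<\theta\le c$,*
$$\mathbb E\exp\big(\theta(G_k-\rho)-C\theta^2\Gamma_k\big)\le(Cn)^k .$$

The proof charges the time that the walk spends near its cap to the total amount that the cap cuts off. Apart from one term per change, that amount is at most $\Gamma_k$ for every change set. Theorem 1 then follows from an estimate for random walks.

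**Lemma 2.** *In a $\kappa$-regular SCM, $\mathbb E\Gamma_k\le Ck\,q_\lambda(n)$.*

**On testing a single episode.** By bijectivity, $\Gamma_k$ is determined by the observed episode, and dynamic programming computes it in $O(kT)$ operations. Fix $\theta\le c$ and $\alpha\in(0,1)$ in advance. By Proposition 1 and Markov's inequality, an optimal policy satisfies
$$G_k\le C\theta\,\Gamma_k+\frac{k\log(Cn)+\log(1/\alpha)}{\theta}$$
with probability at least $1-\alpha$. A larger improvement is therefore evidence, at level $\alpha$, that the policy is not optimal.

**On condition (c).** The fourth root in Theorem 1 comes from the fluctuations of the Lipschitz constant, and it fails without them.

**Proposition 2.** *There is an SCM with $K_U\equiv1$ that satisfies (a) and (b), and a policy with $\Delta\le2$, such that $\mathbb EG_1\ge c\sqrt T-2$.*

## 5 Attaining the bound with a one-dimensional model

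Let $z(x)\in[0,1]$ be the distance from $x$ to the nearest even integer. For $L>0$, consider the SCM $\mathcal C_L$ with $D=1$, $\mathcal A=\{0,1\}$, $s_0=0$, standard Gaussian noise and
$$g(s,0,u)=\big(1+z(Ls)\big)u,\qquad g(s,1,u)=u,\qquad R(s,a)=s-a .$$
This is a location-scale model with $K_u=L|u|$. Hence $\lambda=\log(L/L_c)$, where $L_c=e^{-\mathbb E\log|U|}\approx1.887$. For any $\bar\lambda>0$, the models with $|\lambda|\le\bar\lambda$ are $\kappa$-regular for a common $\kappa$.

Every state has mean zero under every policy, so $\Delta=\mathbb E\sum_tA_t$. The unique optimal policy always takes action $0$, and the worst policy always takes action $1$.

**Theorem 2.** *For every $\bar\lambda>0$, there are $c>0$ and $n_0$ such that, whenever $|\lambda|\le\bar\lambda$ and $n\ge n_0$, the optimal policy in $\mathcal C_L$ satisfies*
$$\mathbb EG_k\ge c\,k\sqrt{q_\lambda(n)\log(en)}.$$

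The proof uses the fact that the magnitudes $|U_t|$ alone determine the scales of all counterfactual episodes. Given the magnitudes, the outcomes are sums with independent random signs. We show that polynomially many change times give well-separated coefficient vectors, so that one of them is likely to align well with the signs.

Finally, the same family shows that a small improvement does not certify good decisions.

**Proposition 3.** *In $\mathcal C_L$, the worst policy has regret $T$ and satisfies $\mathbb EG_k\le k+k\sqrt{2\log(2en)}$. Under the conditions of Theorem 2, the expected improvement of the optimal policy is larger by a factor of at least $c\sqrt{q_\lambda(n)}$.*

The reason is that the worst policy erases the effect of a change in the next step, whereas the optimal policy lets it propagate.

## 6 Conclusions

We have determined, up to constants, how much counterfactual improvement an optimal policy can show in a regular SCM. The answer passes through three regimes as $\lambda$ crosses zero. We have also shown that counterfactual improvement can rank policies in the wrong order.

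Our results have two limits. First, tightness is over the class of regular SCMs, and a particular model with loose constants $K_u$ may show much less luck. Second, we have not optimized the constants or run experiments, so we make no claim about how much of the clinical improvement in [1] is luck. Useful next steps would be to replace $\lambda$ by the top Lyapunov exponent along the observed episode and to calibrate the test of Section 4 at short horizons.

## A Further related work

**Counterfactual reasoning and hindsight.** The constraint of $k$ changes goes back to [2], for discrete states. Lally et al. [8] compute counterfactual interventions that are robust to uncertainty about the model. The effect we study persists when the model is known exactly. Information relaxations [6, 7], hindsight learning [9] and work on lookahead [10] compare ordinary policies with agents who see future randomness and may choose every action. In our setting, all but $k$ actions are replayed, so the answer depends on how long a change keeps acting.

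**Random dynamical systems.** For many random maps, trajectories driven by common noise synchronize, separate intermittently or diverge according to the sign of a Lyapunov exponent [11–13]. The condition $\lambda<0$ is the usual contraction on average [14]. That trichotomy is the source of our three regimes, and we do not claim it. It concerns a given pair of trajectories, whereas $G_k$ is a maximum over many dependent trajectories, selected with knowledge of the noise. The model $\mathcal C_L$ is a bounded relative of the ARCH process, and $L_c$ corresponds to Nelson's stationarity threshold [15].

**Probabilistic tools.** The proof of Lemma 2 uses a discrete form of upward truncated variation [16]. The proof of Theorem 2 uses the contraction principle and Talagrand's minoration for random signs, as stated in [17].

## B Supporting notation table

| Symbol | Description |
|---|---|
| $T,\ k,\ n$ | Horizon, number of changes, and $T/k$ |
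| $K_t,\ X_t,\ \lambda$ | Lipschitz constant at time $t$, its logarithm, and $\mathbb EX_t$ |
| $B_t=B_{U_t}$ | Bound on the distance between any two states at time $t+1$ |
| $V_t,\ W_t$ | Optimal value and continuation value without hindsight |
| $\rho,\ \Delta$ | Total size of the episode's mistakes, and its mean |
| $G_k,\ \Gamma_k$ | Counterfactual improvement and expansion |

## C Proofs

We abbreviate $K=K_U$ and $B=B_U$, and we first record three consequences of Definition 1.

By (a), $\mathbb Ee^{|X_t|/\kappa}\le C$. Hence
$$|\lambda|\le C,\qquad \operatorname{Var}X_t\le C,\qquad \mathbb Ee^{\eta(X_t-\lambda)}\le e^{C\eta^2}\quad\text{for }0\le\eta\le c.\tag{2}$$
Since $x\mapsto x^{-1}\log(1+x\sqrt n)$ is decreasing and $|\lambda|\le C$,
$$q_\lambda(n)\ge c\log(en).\tag{3}$$
Finally, $\mathbb E(\sqrt K-1)^2=(\mathbb EK-1)-2(\mathbb E\sqrt K-1)$. By (c), we can thus fix $p\in\{1/2,1\}$ and $\sigma\in\{-1,1\}$ such that
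$$\sigma(\mathbb EK^p-1)\ge\varepsilon_0:=1/(3\kappa).\tag{4}$$

### C.1 Proof of Lemma 1

Write $\operatorname{osc}f=\sup f-\inf f$, and let $\bar R=\max_aR(\cdot,a)$, which is $\kappa$-Lipschitz. For $t\le T-2$, we have $V_{t+1}=\bar R+f$ with $\operatorname{osc}f\le\operatorname{osc}W_{t+1}$. Therefore,
$$W_t(s,a)=\mathbb E\bar R(g(s,a,U))+\int f\,dP_{s,a}.$$
By (b), $\operatorname{osc}W_t\le\kappa\,\mathbb EB+(1-1/\kappa)\operatorname{osc}W_{t+1}$. Since $W_{T-1}=0$, induction gives $\operatorname{osc}W_t\le\kappa^2\mathbb EB$ for all $t$. The same formula now yields
$$|W_t(s,a)-W_t(s',a)|\le(\kappa\,\mathbb EK+\kappa^3\,\mathbb EB)\,\|s-s'\|.$$
Adding $R$ and maximizing over $a$ proves the lemma. ∎

### C.2 Proof of Proposition 1

We use the following intermediate result, proved in Appendix C.2.1.

**Lemma 3.** *There are a constant $H\ge1$, depending only on $\kappa$, and a function $F:[0,\infty)\to[0,H]$ with the following property. For $d\ge0$, let*
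$$d^+=\min(B,Kd),\qquad \zeta=\log\max(1,Kd/B),\qquad Z=\sigma\big(F(d^+)-F(d)\big)+4H\min(\zeta,1).$$
*Then $\mathbb Ee^{-\eta Z}\le\exp(-c\eta\min(d,1)^2)$ for all $0\le\eta\le c$.*

An *edit* is a set $J$ of $k$ times together with an action for each of them. It defines the counterfactual episode that takes those actions on $J$ and the observed actions elsewhere. Every feasible sequence arises from an edit, and there are $\binom TkN^k\le(e\kappa n)^k$ edits.

Fix an edit. Its state $S'_t$ and its action at time $t$ are $\mathcal F_t$-measurable. For $t\le T-2$, let $\xi_t$ be $V_{t+1}(S'_{t+1})-V_{t+1}(S_{t+1})$ minus its conditional mean given $\mathcal F_t$. By Eq. 1 and $\gamma_t\ge0$,
$$o(\tau')-o(\tau)-\rho\le\sum_{t=0}^{T-2}\xi_t.\tag{5}$$

Define $d_0=0$ and
$$d_{t+1}=\begin{cases}B_t&\text{if }t\in J,\\ \min(B_t,K_td_t)&\text{otherwise.}\end{cases}$$
By induction, $\|S'_t-S_t\|\le d_t$. For $t\notin J$, let $\zeta_t$ and $Z_t$ be the variables of Lemma 3 with $d=d_t$ and $U=U_t$. For $t\in J$, let
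$$Z_t=\sigma\big(F(d_{t+1})-F(d_t)\big)-4H\log B_t .$$

**An exponential bound.** Let $t\notin J$ and $\delta_t=\min(d_t,1)$. By Lemma 1,
$$|V_{t+1}(S'_{t+1})-V_{t+1}(S_{t+1})|\le Cd_{t+1}\le C(K_t+B_t)\delta_t .$$
By (a), $\xi_t$ is thus conditionally sub-Gaussian, with $\mathbb E[e^{2\theta\xi_t}\mid\mathcal F_t]\le e^{C\theta^2\delta_t^2}$. Apply Lemma 3 with $\eta=2C_1\theta^2$, where $C_1$ is a sufficiently large constant and $\theta$ is sufficiently small. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[e^{\theta\xi_t-C_1\theta^2Z_t}\mid\mathcal F_t\big]\le\big(e^{C\theta^2\delta_t^2}\,e^{-2cC_1\theta^2\delta_t^2}\big)^{1/2}\le1 .$$
For $t\in J$ and $\theta\le1$, the exponent on the left is at most $CB_t$, so the conditional expectation is at most $C$. Conditioning successively, we obtain
$$\mathbb E\exp\Big(\theta\sum_t\xi_t-C_1\theta^2\sum_tZ_t\Big)\le C^k.\tag{6}$$

**A pathwise bound.** We claim that
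$$\sum_tZ_t\le H(1+4\Gamma_k).\tag{7}$$
The terms involving $F$ telescope to at most $H$. Before the first time in $J$, we have $\zeta_t=0$.

Take $j\in J$ with $j\le T-2$, and consider the times after $j$ that precede the next element of $J$, if there is one. At each such time $i$, we have $\log d_{i+1}=\log d_i+X_i-\zeta_i$. Suppose that $t$ is the last of them with $\zeta_t>0$. Then $d_{t+1}=B_t\ge1$, and so
$$\sum_{i=j+1}^t\zeta_i-\log B_j\le\sum_{i=j+1}^tX_i .$$
If there is no such $t$, this inequality holds with empty sums. The intervals obtained for different $j$ are disjoint, and there are at most $k$ of them. This proves Eq. 7.

Eqs. 5–7 give $\mathbb E\exp\big(\theta(o(\tau')-o(\tau)-\rho)-C\theta^2\Gamma_k\big)\le C^k$. Summing over the edits proves the proposition. ∎

#### C.2.1 Proof of Lemma 3

By (a), there are constants $b,M\ge1$ such that
$$\Pr(bK\ge eB)\ge1/2\qquad\text{and}\qquad\mathbb E[K^p-\min(K,M)^p]\le\varepsilon_0/2 .$$
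Let $H=bM$, $F(d)=\min(d,H)^p$ and $\delta=\min(d,1)$. Note that $|Z|\le5H$.

Suppose first that $d\le b$. Then $F(d)=d^p$ and $d^p\min(K,M)^p\le F(Kd)\le d^pK^p$. By Eq. 4,
$$\sigma\big(\mathbb EF(Kd)-F(d)\big)\ge\varepsilon_0d^p/2 .$$
Since $d^+=Kde^{-\zeta}$, we also have $0\le F(Kd)-F(d^+)\le H\min(\zeta,1)$. Hence $\mathbb EZ\ge\varepsilon_0d^p/2$.

If instead $d>b$, then $\zeta\ge1$ with probability at least $1/2$, so $\mathbb EZ\ge-H+2H\ge1$. In both cases, $\mathbb EZ\ge\varepsilon_0\delta^p/2$.

For $d\le1$, we have $F(d^+)\le K^pd^p$ and $\zeta\le Kd$. It follows that $\mathbb EZ^2\le5H\,\mathbb E|Z|\le C\delta^p$. For $d>1$, this bound is immediate. Thus, for small $\eta$,
$$\mathbb Ee^{-\eta Z}\le1-\eta\,\mathbb EZ+\eta^2\,\mathbb EZ^2\le1-c\eta\delta^p\le e^{-c\eta\delta^2}.\qquad∎$$

### C.3 Proof of Lemma 2

Fix $m>0$. Let $w_0=0$, let $w_{t+1}$ be the projection of $w_t+X_t$ onto $[0,m]$, and let $\omega_t=\max(0,w_t+X_t-m)$. Then $X_t\le w_{t+1}-w_t+\omega_t$. Summing over $k$ disjoint intervals gives $\Gamma_k\le km+\sum_t\omega_t$.

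Let $f\ge0$ be convex and differentiable on $\mathbb R$, with $f(0)=0$ and $f'(m)>0$. Then $f(w_t+X_t)\ge f(w_{t+1})+f'(m)\omega_t$. Suppose that $\mathbb Ef(w+X_t)\le f(w)+\beta$ for all $w\in[0,m]$. Taking expectations and telescoping, we get
$$\mathbb E\Gamma_k\le km+T\beta/f'(m).\tag{8}$$

If $\lambda\ge0$, replacing $X_t$ by $X_t-\lambda$ lowers $\Gamma_k$ by at most $\lambda T$. Apply Eq. 8 to the centered variables, with $f(w)=w^2$, $\beta=\operatorname{Var}X_t$ and $m=\sqrt n$. This gives $\mathbb E\Gamma_k\le\lambda T+Ck\sqrt n$, as required.

If $\lambda<0$, Eq. 2 gives $\mathbb Ee^{\eta X_t}\le1$ for $\eta=c|\lambda|$ with $c$ small. So $f(w)=e^{\eta w}-1-\eta w$ allows $\beta=\eta|\lambda|$. Let $x=|\lambda|\sqrt n$ and $m=2\eta^{-1}\log(1+x)$. Then $km\le Ckq_\lambda(n)$ and
$$\frac{T\beta}{f'(m)}=\frac{kn|\lambda|}{2x+x^2}=\frac k{|\lambda|}\cdot\frac x{2+x}\le kq_\lambda(n).\qquad∎$$

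### C.4 Proof of Theorem 1

By Proposition 1, Jensen's inequality and Lemma 2,
$$\mathbb EG_k\le\Delta+C\theta kq_\lambda(n)+\theta^{-1}k\log(Cn).$$
Take $\theta=c\sqrt{\log(en)/q_\lambda(n)}$, which is admissible for small $c$ by Eq. 3. ∎

### C.5 Proof of Proposition 2

Let $\mathcal A=\{0,1\}$, let $U$ be standard Gaussian, and let $s_0=5/8$. With $z$ as in Section 5, set
$$g(s,a,u)=z(s+a/2)+u,\qquad R(s,a)=\sin s-\mathbb E\sin g(s,a,U).$$
Conditions (a) and (b) hold with $K\equiv1$. Under any policy, the outcome is within $1$ of
$$\sin s_0+\sum_{t=0}^{T-2}\big(\sin S_{t+1}-\mathbb E[\sin S_{t+1}\mid\mathcal F_t]\big).$$
Hence every policy has $\Delta\le2$.

Consider a policy that chooses $A_t$ so that $S_t+A_t/2$ is at distance at least $1/4$ from the integers, which is always possible. Changing only $A_0$ gives $|S'_1-S_1|=1/4$. The map $z(\cdot+A_t/2)$ is an isometry on $[S_t-1/4,S_t+1/4]$, so the distance stays equal to $1/4$.

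Thus $o(\tau')-o(\tau)$ is within $2$ of a sum $M$ of $T-1$ bounded martingale differences. Their conditional variances are at least $\inf_y\operatorname{Var}(2\sin(1/8)\cos(y+U))>0$. For $T\ge2$, it follows that $\mathbb EM^2\ge cT$ and $\mathbb EM^4\le CT^2$. By Hölder's inequality, $\mathbb E\max(M,0)=\mathbb E|M|/2\ge c\sqrt T$. Since $G_1\ge\max(M,0)-2$, the claim follows. The case $T=1$ is trivial. ∎

### C.6 Proof of Theorem 2

Here, constants depend only on $\bar\lambda$, and $\ell=\lfloor n\rfloor-1$ is assumed to be sufficiently large.

**Reducing to one block.** For $0\le r<\ell$ and $0\le t\le\ell$, define
$$\Phi^r_t=\begin{cases}1&\text{if }t\in\{0,r\},\\1+z(K_{t-1}\Phi^r_{t-1})&\text{otherwise,}\end{cases}\qquad O_r=\sum_{t=0}^{\ell-1}U_t\Phi_t^r,\qquad\mu=\mathbb E\max_rO_r .$$
Since $z$ is even, $\Phi^r_t$ is the factor multiplying $U_t$ when the initial factor is $1$ and action $1$ is taken at time $r$ only.

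The times $0,\dots,T-2$ contain $\lceil k/2\rceil$ consecutive blocks of length $\ell$, the first starting at $0$. Take action $1$ at the start of every block except the first, where the factor is already $1$. Take it also at the offset $r$ that maximizes that block's copy of $O_r$. This makes at most $2\lceil k/2\rceil-1\le k$ changes. The states generated after the last block have mean zero, and so does $o(\tau)$. Hence
$$\mathbb EG_k\ge k\mu/2-k.$$
The function $q_\lambda$ is concave and vanishes at $0$, so $q_\lambda(\ell)\ge q_\lambda(n)/2$. In view of Eq. 3, it suffices to prove
$$\mu\ge c\sqrt{q_\lambda(\ell)\log\ell}.\tag{9}$$
We use two lemmas, proved in Appendices C.6.1 and C.6.2.

**Lemma 4.** *Let $x,x'\in[1,2]$ be distinct, $d=|x-x'|$ and $d^+=|z(Kx)-z(Kx')|$. For $0<\varepsilon\le1$,*
$$\Pr(d^+<\varepsilon Kd)\le C\varepsilon d\qquad\text{and}\qquad\Pr(z(Kx)\le\varepsilon)\le C\varepsilon .$$

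**Lemma 5.** *Let $v^r=(\min(|U_t|,1)\,\Phi^r_t)_{0\le t<\ell}$. There is a constant $C_2\ge1$ such that, with probability at least $1-1/\ell$, for all $0\le r<r'<t\le\ell$,*
$$\sum_{i=r'}^{t-1}X_i\le C_2\big(\|v^r-v^{r'}\|^2+\log\ell\big).$$

**From expanding times to large outcomes.** Call a time $r$ *$y$-expanding* if $\sum_{i=r}^{t-1}X_i\ge y$ for some $t\le\ell$. We claim the following.

$(\ast)$ *If $y\ge2C_2\log\ell$ and, with probability at least $c$, there are at least $c\ell^{1/4}$ $y$-expanding times, then $\mu\ge c'\sqrt{y\log\ell}$ for a constant $c'>0$.*

We need two facts about independent uniform signs $\epsilon_t$ [17, Theorems 2.2 and 2.7]. First, multiplying each coordinate of a finite family of vectors by a fixed number in $[0,1]$ does not increase $\mathbb E\max_v\sum_t\epsilon_tv_t$. Second, for $m$ vectors with pairwise Euclidean distances at least $a$ and entries at most $b$ in absolute value, this expectation is at least a universal constant times $\min(a\sqrt{\log m},a^2/b)$.

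Condition on all the $|U_t|$. This determines the $X_t$, $\Phi^r_t$ and $v^r$, and leaves the signs of the $U_t$ independent and uniform. The conditional mean of $\max_rO_r$ is always nonnegative. With probability at least $c-1/\ell$, the events in $(\ast)$ and Lemma 5 both hold. Then the vectors $v^r$ of the expanding times have pairwise distances at least $\sqrt{y/(2C_2)}$ and entries in $[0,2]$. By the two facts, the conditional mean is at least a constant times $\min(\sqrt{y\log\ell},y)=\sqrt{y\log\ell}$. This proves $(\ast)$.

**Finding expanding times.** Call a window of $m$ consecutive times *good* if the sum of $X_i-\lambda$ from each of its first $\lceil m/2\rceil$ times to its end is at least $2\sqrt m$. The law of $X_i-\lambda=\log|U_i|-\mathbb E\log|U|$ does not depend on $L$. By Donsker's theorem, there are absolute constants $\pi_0\in(0,1/2]$ and $m_0$ such that a window of any length $m\ge m_0$ is good with probability at least $\pi_0$.

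Let $c_0=1/(2\log(1/\pi_0))\le1$. Increase the integer $m_0$ so that
$$c_0\sqrt m\ge2C_2(1+\log_2m)\qquad\text{for all }m\ge m_0.\tag{10}$$

*Case 1: $\lambda\ge0$.* With probability at least $\pi_0$, the whole block is good. Its first $\lceil\ell/2\rceil$ times are then $y$-expanding for $y=2\sqrt\ell+\lambda\ell/2\ge q_\lambda(\ell)/2$. So $(\ast)$ gives Eq. 9.

*Case 2: $-m_0^{-1/2}\le\lambda<0$.* Let
$$m=\min(\ell,\lfloor\lambda^{-2}\rfloor),\qquad\nu=\lfloor\ell/m\rfloor,\qquad j=\lceil c_0\log(2\nu)\rceil,\qquad y=j\sqrt m .$$
Then $m\ge m_0$, $j\le\nu$ and $\ell\le2\nu m$. The block contains $\lfloor\nu/j\rfloor$ disjoint runs of $j$ consecutive windows of length $m$. Suppose that every window of a run is good. Since $|\lambda|m\le\sqrt m$, the first $\lceil m/2\rceil$ times of that run are $y$-expanding.

The number of such runs is binomial, with mean at least
$$\frac{\nu}{2j}\,\pi_0^{\,j}\ge\frac\nu{2j}\,\pi_0(2\nu)^{-1/2}\ge c\nu^{1/4}.$$
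Its variance is at most its mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$. In that event, there are at least $c\nu^{1/4}m\ge c\ell^{1/4}$ expanding times.

Next, $\log\ell\le(1+\log_2m)\log(2\nu)$, so Eq. 10 gives $y\ge2C_2\log\ell$. It remains to compare $y$ with $q_\lambda(\ell)$. If $m=\ell$, then $q_\lambda(\ell)\le\sqrt\ell\le y$. Otherwise, $q_\lambda(\ell)\le\sqrt{2m}\log(1+\sqrt{2\nu})\le Cy$. Again, $(\ast)$ gives Eq. 9.

*Case 3: $\lambda<-m_0^{-1/2}$.* Here $q_\lambda(\ell)\le C\log\ell$, so we need $\mu\ge c\log\ell$. Let $d_*>0$ be a small constant. If $d=|x-x'|\ge d_*$, Lemma 4 with $\varepsilon=d_*/d$ gives
$$\Pr(|U|\ge1,\ d^+\ge d_*)\ge\Pr\big(|U|\ge\max(1,1/L)\big)-Cd_*\ge c .$$
The sign of $U$ is independent of this event. Hence, for some constant $\pi_1\in(0,1/2]$,
$$\Pr\big(U(x-x')\ge d_*,\ d^+\ge d_*\big)\ge\pi_1\qquad\text{and}\qquad\Pr(z(Kx)\ge d_*)\ge\pi_1,$$
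where the second bound also follows from Lemma 4.

Let $j=\lfloor\log\ell/(2\log(1/\pi_1))\rfloor$, and take $\lfloor\ell/(j+1)\rfloor$ disjoint windows of the form $\{r-1,\dots,r+j-1\}$. Call such a window *lucky* if $U_t(\Phi^r_t-\Phi^0_t)\ge d_*$ for all $r\le t<r+j$. Apply the second bound at time $r-1$ and the first at the next $j$ times. Given all earlier noise, the window is lucky with probability at least $\pi_1^{j+1}\ge\pi_1\ell^{-1/2}$. So some window is lucky with probability at least $1/2$.

Let $r^*$ be the index $r$ of the first lucky window, or $0$ if there is none. For $r\ge1$, the terms of $O_r-O_0$ before time $r$ vanish. The event $\{r^*=r\}$ depends only on the noise up to the end of that window, so the later terms have mean zero on it. Since $\mathbb EO_0=0$,
$$\mu\ge\mathbb E[O_{r^*}-O_0]\ge jd_*/2\ge c\log\ell.\qquad∎$$

#### C.6.1 Proof of Lemma 4

For all real $y$ and $y'$, we have $|z(y)-z(y')|=\min\{z(y-y'),z(y+y')\}$. Indeed, both sides are even and $2$-periodic in each variable, and they agree on $[0,1]^2$. Therefore,
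$$d^+=\min\{z(Kd),\,z(K(x+x'))\}.$$
For $0<v\le4$ and an integer $j\ge0$, the density of $Kv$ on $[j,j+1]$ is at most $(C/v)e^{-cj^2/v^2}$. The subset of $[j,j+1]$ on which $z\le\eta$ has length at most $\eta$.

Taking $v=x+x'\ge2$ gives
$$\Pr\big(z(Kv)<\varepsilon Kd\big)\le\sum_{j\ge0}C\varepsilon d(j+1)e^{-cj^2}\le C\varepsilon d .$$
The inequality $z(Kd)<\varepsilon Kd$ requires $Kd>1$. Taking $v=d$ thus gives
$$\Pr\big(z(Kd)<\varepsilon Kd\big)\le\sum_{j\ge1}\frac{C\varepsilon(j+1)}d\,e^{-cj^2/d^2}\le C\varepsilon d .$$
This proves the first claim. Taking $v=x$ proves the second. ∎

#### C.6.2 Proof of Lemma 5

Consider one step, in the notation of Lemma 4. Let $\bar U=\min(|U|,1)$ and $\Lambda=\log(Kd/d^+)\ge0$. By Lemma 4,
$$\Pr(\Lambda>y)\le C_3de^{-y}\qquad\text{for }y\ge0.\tag{11}$$
So $\mathbb E\Lambda\le C_3d\le C_3d^p$. By the Cauchy–Schwarz inequality,
$$0\le\mathbb E[(Kd)^p-(d^+)^p]\le d^p\,\mathbb E[K^p;\Lambda>0]\le Cd^{p+1/2}.$$
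Let $\beta_1=(C_3+2)/\varepsilon_0$. Using Eq. 4,
$$\mathbb E\big[\Lambda-\beta_1\sigma((d^+)^p-d^p)\big]\le-2d^p+Cd^{p+1/2}\le-d^p+C_4d^2 .$$
The last step holds because either $C\sqrt d\le1$ or $d$ is bounded below by a constant. With $\beta_2=C_4/\mathbb E\bar U^2$, the variable
$$Y=\Lambda-\beta_1\sigma\big((d^+)^p-d^p\big)-\beta_2\bar U^2d^2$$
therefore has $\mathbb EY\le-d^p$.

Since $d,d^+\le1$, the difference $Y-\Lambda$ is bounded by a constant. Moreover, $\mathbb E|Y-\Lambda|\le Cd^p$. Splitting according to whether $\Lambda=0$ and using Eq. 11,
$$\mathbb E\big[Y^2e^{|Y|/2}\big]\le C\,\mathbb E|Y-\Lambda|+C\,\mathbb E\big[(1+\Lambda^2)e^{\Lambda/2};\Lambda>0\big]\le Cd^p .$$
For a small constant $\theta\le1/2$, it follows that $\mathbb Ee^{\theta Y}\le1-\theta d^p+C\theta^2d^p\le1$.

Now fix $r<r'<t$, and let $d_i=|\Phi^r_i-\Phi^{r'}_i|$. Since $d_{r'}=z(K_{r'-1}\Phi^r_{r'-1})$, Lemma 4 gives $\Pr(d_{r'}\le e^{-y})\le Ce^{-y}$ for $y\ge0$. It also shows that $d_i>0$ almost surely for all $i\ge r'$.

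Let $Y_i$ be the variable $Y$ for step $i$. Successive conditioning and Markov's inequality give $\Pr(\sum_{i=r'}^{t-1}Y_i>y)\le e^{-\theta y}$. On the other hand, the value of $\Lambda$ at step $i$ is $X_i+\log d_i-\log d_{i+1}$. Telescoping and using $d_t\le1$,
$$\sum_{i=r'}^{t-1}Y_i\ge\sum_{i=r'}^{t-1}X_i+\log d_{r'}-\beta_1-\beta_2\|v^r-v^{r'}\|^2 .$$
Thus, except with probability $e^{-\theta y}+Ce^{-y}$,
$$\sum_{i=r'}^{t-1}X_i\le\beta_2\|v^r-v^{r'}\|^2+\beta_1+2y .$$
Take $y$ to be a large constant times $\log\ell$. A union bound over the at most $\ell^3$ triples $(r,r',t)$ completes the proof. ∎

### C.7 Proof of Proposition 3

The worst policy pays $1$ at each step, so $\Delta=T$. Suppose we change its actions on a set $J$. Then $S'_{t+1}=S_{t+1}=U_t$ for $t\notin J$, and $|S'_{t+1}-S_{t+1}|\le|U_t|$ for $t\in J$. Hence
$$G_k\le k+\max_{|J|=k}\sum_{t\in J}|U_t| .$$
The last term is a maximum of $2^k\binom Tk\le(2en)^k$ centered Gaussian variables of variance $k$. Its mean is therefore at most $k\sqrt{2\log(2en)}$. Dividing the bound of Theorem 2 by the resulting bound on $\mathbb EG_k$ gives the stated factor. ∎
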